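\documentclass[10pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hG}{\hat\Gamma}

\title[The sharp rate of dual block gradient ascent]{The sharp linear rate of dual block gradient ascent for entropically regularised quantum optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove an explicit global linear rate for the block gradient ascent method of Randig and von Renesse and for the non-commutative Sinkhorn algorithm. Up to polynomial factors, the rate is at least $\exp(-\kappa\osc(C)/\varepsilon)$, where $\kappa=\frac12+\frac14(\lambda(1-\lambda))^{-1/2}$ and $\lambda$ is the larger of the smallest eigenvalues of the two marginals. This exponent is attained for every pair of isospectral marginals. The worst-case rate is polynomial in $\varepsilon$ if and only if the two spectra have no non-trivial partial sum in common.
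\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Entropically regularised quantum optimal transport asks for the state of least free energy, for a Hamiltonian $C$ at temperature $\varepsilon$, among all states of a bipartite system with prescribed marginals $\rho$ and $\sigma$. Duality and the convergence of a non-commutative Sinkhorn algorithm were established in \cite{FGP} and \cite{CGMP}. Randig and von Renesse \cite{RvR} replaced the implicit Sinkhorn updates by explicit gradient steps and proved linear convergence. Their theorem asserts that the rate is positive, and the modulus of concavity in its proof is in general exponentially small in $1/(\varepsilon\lambda_{\min}(\rho\otimes\sigma))$. We know of no sharper linear rate for this problem. Sublinear rates for related semidefinite programs are given in \cite{CL}, a quasi-Newton method is studied numerically in \cite{CGMPP}, and \cite[App.~C.1]{Pey} lists explicit constants for the quantum Sinkhorn algorithm as an open question.

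More is known in the commutative case. Writing $\osc(C)$ for the width of the spectrum of $C$, the rate of Sinkhorn's algorithm is at least of order $\exp(-\osc(C)/\varepsilon)$ for all marginals \cite{FL}, and it is governed by the connectivity of a weighted bipartite graph \cite{QGGU}. For the behaviour as $\varepsilon\to0$, see \cite{CDV} and \cite{Wang}.

Here we determine how the rate of the algorithm of \cite{RvR} deteriorates at low temperature. The algorithm is left unchanged and no hypothesis is added. The classical exponent $\osc(C)/\varepsilon$ has to be multiplied by an explicit factor $\kappa\ge1$ depending on the marginals, and this factor is exact whenever $\rho$ and $\sigma$ have the same spectrum. For two maximally mixed states on $k$ levels it is about $\sqrt k/4$, so the quantum problem can be much slower than any classical one. On the other hand, for almost every pair of marginals the rate is polynomial in $\varepsilon$, uniformly over bounded Hamiltonians. The criterion is that the spectra satisfy the non-degeneracy condition familiar from transportation polytopes \cite{KW}. The same conclusions hold for the Sinkhorn algorithm.

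Bounding a spectral gap by a minimal cut is an idea of Fiedler \cite{Fie}, and comparing the Hessian of a quantum partition function with a variance is standard, cf.\ \cite{FB} and \cite{AAKS}. The last step, from a gradient inequality to a contraction, follows \cite{RvR}. The main new ingredient is Lemma \ref{lem:cut}, a lower bound with the optimal exponent on the mass that the optimal coupling sends across a non-commutative cut.

\section{Setting and presentation of the results}

\subsection{Operators and entropies}
Let $\HH_1,\HH_2$ be Hilbert spaces of finite dimensions $d_1,d_2\ge2$, and put $N=d_1+d_2$. We write $H(\HH)$ for the self-adjoint operators on $\HH$ and set $\osc(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$ and $U\oplus V=U\otimes\id+\id\otimes V$. The partial trace over $\HH_i$ is $\tr_i$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$, and pairs are normed by $\|(A,B)\|^2=\|A\|^2+\|B\|^2$. Scalars stand for multiples of the identity where convenient.

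For states, let $S(\Gamma)=\tr(\Gamma\log\Gamma)$ and $S(\Gamma\|\Gamma')=S(\Gamma)-\tr(\Gamma\log\Gamma')$. We use the following standard facts, see \cite{Wat} and \cite{Bha}.
\begin{itemize}
\item Data processing: $S(\Phi(\Gamma)\|\Phi(\Gamma'))\le S(\Gamma\|\Gamma')$ for every quantum channel $\Phi$.
\item Subadditivity: $S(\tr_2\Gamma)+S(\tr_1\Gamma)\le S(\Gamma)$.
\item Pinsker's inequality: $S(\Gamma\|\Gamma')\ge\frac12\|\Gamma-\Gamma'\|_1^2$.
\item Lidskii's inequality: the ordered lists of eigenvalues of $A,A'\in H(\HH)$ have $\ell^1$-distance at most $\|A-A'\|_1$.
\end{itemize}

\subsection{Primal and dual problem}
Fix $\varepsilon>0$, $C\in H(\HH_1\otimes\HH_2)$ and positive definite states $\rho,\sigma$ on $\HH_1,\HH_2$. Singular marginals are handled by restricting to their supports. The primal problem is to minimise $F(\Gamma)=\tr(C\Gamma)+\varepsilon S(\Gamma)$ over states with $\tr_2\Gamma=\rho$ and $\tr_1\Gamma=\sigma$. The dual problem is to maximise the concave function
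\[
D(U,V)=\tr(U\rho)+\tr(V\sigma)-\varepsilon\tr\Gamma(U,V)+\varepsilon,\qquad \Gamma(U,V)=\exp\Big(\frac{U\oplus V-C}{\varepsilon}\Big).
\]
By \cite[Thm.~2.1]{FGP}, $D$ has a maximiser $(\hat U,\hat V)$, the state $\hG=\Gamma(\hat U,\hat V)$ is the unique primal minimiser, and $\max D=F(\hG)$. Progress is measured by
\[
\Delta(U,V)=\big(\max D-D(U,V)\big)/\varepsilon .
\]

\subsection{Gradient and Hessian}
The gradient $\nabla D=(E_1,E_2)$ consists of the marginal errors $E_1=\rho-\tr_2\Gamma$ and $E_2=\sigma-\tr_1\Gamma$, where $\Gamma=\Gamma(U,V)$. By Duhamel's formula, $L=-\varepsilon\nabla^2D$ is given by
\[
\langle z,Lz\rangle=\int_0^1\tr\big(\Gamma^{1-s}Z\,\Gamma^sZ\big)\,\mathrm ds,\qquad z=(A,B),\quad Z=A\oplus B .
\]
The kernel of $L$ is spanned by $(\id,-\id)$. Its orthogonal complement $\mathcal Z=\{(A,B):\tr A=\tr B\}$ contains all gradients of $D$.

\subsection{Parameters of the problem}
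Let $p_1\le\dots\le p_{d_1}$ and $q_1\le\dots\le q_{d_2}$ be the eigenvalues of $\rho$ and $\sigma$. Put $\lambda_-=\min\{p_1,q_1\}$, $\lambda_+=\max\{p_1,q_1\}\le\frac12$ and
\[
K=\frac{\osc(C)}{\varepsilon},\qquad \Lambda=\frac{2(1+K)}{\sqrt{\lambda_-}},\qquad \kappa=\frac12+\frac1{4\sqrt{\lambda_+(1-\lambda_+)}}\ge1 .
\]
Further, let
\[
g=\min_{I,J}\Big|\sum_{i\in I}p_i-\sum_{j\in J}q_j\Big|,\qquad \chi=\max\big\{g,\ \lambda_-e^{-\kappa K/2}\big\},
\]
where the index sets $I,J$ are neither both empty nor both full. Then $\chi\le\lambda_-$, and $g>0$ for Lebesgue-almost every pair $(\rho,\sigma)$.

\subsection{Description of the algorithms}
Both algorithms start from an arbitrary pair $(U_0,V_0)$. We abbreviate $\Gamma_n=\Gamma(U_n,V_n)$ and $\Delta_n=\Delta(U_n,V_n)$. For $y\ge0$, let $T(y)\ge1$ solve $T-1-\log T=y$. Then $T(y)\le2(1+y)$, and we set $T_0=T(\Delta_0)$.

\begin{algorithm}[Block gradient ascent]\label{alg:bga}
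Choose $\theta_1,\theta_2\in(0,1/T_0]$ and iterate
\[
U_{n+1}=U_n+\varepsilon\theta_1E_1(U_n,V_n),\qquad V_{n+1}=V_n+\varepsilon\theta_2E_2(U_{n+1},V_n).
\]
\end{algorithm}

The method of \cite[Alg.~2.2]{RvR} is the special case
\begin{equation}\label{eq:steps}
\theta_1=\frac1{d_2T(b)},\qquad\theta_2=\frac1{d_1T(b)},\qquad b=\frac{\tr(C(\rho\otimes\sigma))-D(U_0,V_0)}{\varepsilon}.
\end{equation}
Indeed, $\lambda_{\min}(C)-\varepsilon\log(d_1d_2)\le F(\hG)\le\tr(C(\rho\otimes\sigma))$ gives
\begin{equation}\label{eq:b}
\Delta_0\le b\le\Delta_0+K+\log(d_1d_2).
\end{equation}

\begin{algorithm}[Non-commutative Sinkhorn algorithm, \cite{FGP}]\label{alg:sink}
Let $U_{n+1}$ maximise $D(\,\cdot\,,V_n)$ and let $V_{n+1}$ maximise $D(U_{n+1},\,\cdot\,)$.
\end{algorithm}

\subsection{Convergence theorem}

\begin{thm}[Global linear rate]\label{thm:rate}
Let $\theta=\min\{\theta_1,\theta_2\}$ for Algorithm \ref{alg:bga} and $\theta=\frac12$ for Algorithm \ref{alg:sink}, and put
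\[
r=\frac{\theta}{12N^2(\Lambda+\Delta_0)}\,\max\Big\{g^2,\ \lambda_-^2\exp\Big(-\kappa\,\frac{\osc(C)}{\varepsilon}\Big)\Big\}.
\]
Then, for every starting point and all $n\ge0$,
\[
\Delta_n\le(1+r)^{-n}\Delta_0,\qquad\|\Gamma_n-\hG\|_1^2\le4T_0\Delta_0(1+r)^{-n}.
\]
In particular, $U_n\oplus V_n=C+\varepsilon\log\Gamma_n$ converges to $\hat U\oplus\hat V$.
\end{thm}

This contains \cite[Thm.~3.5]{RvR}. One can always arrange $\Delta_0\le K$ by taking $U_0=\varepsilon\log\rho+\lambda_{\min}(C)$ and $V_0=\varepsilon\log\sigma$, because then $\tr\Gamma_0\le1$, while $\max D\le F(\rho\otimes\sigma)$.

The theorem rests on a bound for the Hessian in the region where the marginal errors are small.

\begin{lemma}[Concavity for small marginal errors]\label{lem:concave}
At every point with $\|E_1\|_1+\|E_2\|_1\le\chi/4$, one has
\[
\langle z,Lz\rangle\ge\frac{\chi^2}{12N^2\Lambda}\|z\|^2\qquad\text{for all }z\in\mathcal Z .
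\]
\end{lemma}

\subsection{Optimality}
We call $R=\limsup_{n\to\infty}-\frac1n\log\|\Gamma_n-\hG\|_1$ the asymptotic rate of a run. Theorem \ref{thm:rate} gives $R\ge\frac12\log(1+r)$.

\begin{thm}[Slow runs]\label{thm:sharp}
Consider Algorithm \ref{alg:sink}, or Algorithm \ref{alg:bga} with the steps \eqref{eq:steps} or with fixed $\theta_1,\theta_2\in(0,1)$. In each case below there are a Hamiltonian $C$ with $\osc(C)=1$ and a constant $c$, both depending only on $\rho$ and $\sigma$, such that for all small $\varepsilon$ the stated bound holds for suitable starting points arbitrarily close to $(\hat U,\hat V)$.
\begin{enumerate}
\item[(a)] If $\rho$ and $\sigma$ have the same eigenvalues, counted with multiplicity, then $R\le c\,\varepsilon^{-1}e^{-\kappa/\varepsilon}$.
\item[(b)] If $g=0$, then $R\le c\,\varepsilon^{-1}e^{-1/\varepsilon}$.
\item[(c)] If $\rho=\operatorname{diag}(\frac34,\frac14)$ and $\sigma=\operatorname{diag}(\frac12,\frac12)$, so that $g=\frac14$, then $R\le c\,\varepsilon\max\{\theta_1,\theta_2\}$ for Algorithm \ref{alg:bga}.
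\end{enumerate}
\end{thm}

For $g>0$ and $K,\Delta_0\le1/\varepsilon$, Theorem \ref{thm:rate} gives a rate of order at least $\theta\varepsilon$, and (c) shows that this order is attained. The two theorems and \eqref{eq:b} also give the following.

\begin{corollary}[Worst-case rate]
Fix $\rho,\sigma$ and consider Algorithm \ref{alg:sink} or Algorithm \ref{alg:bga} with the steps \eqref{eq:steps}. Let $R_*(\varepsilon)$ be the infimum of $R$ over all $C$ with $\osc(C)\le1$ and all starting points with $\Delta_0\le1/\varepsilon$. Then
\[
\limsup_{\varepsilon\to0}\ \varepsilon\log\frac1{R_*(\varepsilon)}\le\kappa,
\]
and for isospectral marginals the limit exists and equals $\kappa$. Moreover, $R_*(\varepsilon)$ is bounded below by a power of $\varepsilon$ as $\varepsilon\to0$ if and only if $g>0$.
\end{corollary}

We do not claim that the powers of $N$, $g$ and $\lambda_-$ in $r$ are optimal. If $g=0$ and the spectra differ, our results only place the worst-case exponent in $[1,\kappa]$.

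\section{Proof of Lemma \ref{lem:concave} and Theorem \ref{thm:rate}}\label{sec:proof}

Subtracting $\lambda_{\min}(C)$ from $C$ and $U$ and then dividing $C,U,V$ and $\varepsilon$ by $\varepsilon$ changes neither $\Gamma$, $E_i$, $\Delta$, $L$ nor the algorithms. In this section and in the appendices we may therefore assume
\[
\varepsilon=1,\qquad 0\le C\le K .
\]
We write $X=\hat U\oplus\hat V=\log\hG+C$ and denote by $\hat L$ the value of $L$ at the maximiser.

\begin{lemma}[Spectral bounds at the maximiser]\label{lem:spec}
One has $\osc(X)\le\Lambda$. For all $z=(A,B)$ and $Z=A\oplus B$,
\[
\Lambda^{-1}\tr(\hG Z^2)\le\langle z,\hat Lz\rangle\le\tr(\hG Z^2).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:pot} gives $\osc(\hat U)\le\log(1/\lambda_-)+K/\sqrt{\lambda_-}\le\Lambda/2$, and likewise for $\hat V$. Hence $\osc(X)\le\Lambda$ and $1+\frac12\osc(\log\hG)\le1+\frac12(K+\Lambda)\le\Lambda$. Now apply Lemma \ref{lem:mean}.
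\end{proof}

A \emph{cut} is a pair $(P,Q)$ of orthogonal projections on $\HH_1$ and $\HH_2$ other than $(0,0)$ and $(\id,\id)$. The projections need not commute with the marginals. The mass across the cut is
\[
m(P,Q)=\tr\big(\hG\,(P\otimes\id-\id\otimes Q)^2\big).
\]

\begin{lemma}[Mass across a cut]\label{lem:cut}
Every cut satisfies $m(P,Q)\ge\chi^2/9$.
\end{lemma}

\begin{proof}
Put $P_1=P$, $P_0=\id-P$, and similarly for $Q$. Let $\Pi_{ab}=P_a\otimes Q_b$, $m_{ab}=\tr(\hG\Pi_{ab})$ and $\Pi=\Pi_{10}+\Pi_{01}$. Then $m:=m(P,Q)=\tr(\hG\Pi)=m_{10}+m_{01}$. Step 1 shows $m\ge g^2/9$, and Steps 2 to 4 show $m\ge\lambda_-^2e^{-\kappa K}/9$.

\emph{Step 1: partial sums.} We have $P_1\rho P_0=\tr_2(\Pi_{11}\hG\Pi_{01}+\Pi_{10}\hG\Pi_{00})$, so by the Cauchy--Schwarz inequality
\[
\|P_1\rho P_0\|_1\le\sqrt{m_{11}m_{01}}+\sqrt{m_{10}m_{00}}\le\sqrt m .
\]
Thus the state $\tilde\rho=P_1\rho P_1+P_0\rho P_0$ satisfies $\|\rho-\tilde\rho\|_1\le2\sqrt m$. By Lidskii's inequality and $\tr\rho=\tr\tilde\rho$, corresponding partial sums of the eigenvalues of $\rho$ and $\tilde\rho$ differ by at most $\sqrt m$. As $\tr(\rho P)$ is a sum of $\rank P$ eigenvalues of $\tilde\rho$, there is a set $I$ with $|I|=\rank P$ and $|\tr(\rho P)-\sum_{I}p_i|\le\sqrt m$. Choose $J$ for $\sigma$ and $Q$ in the same way. The pair $(I,J)$ is admissible in the definition of $g$, and $|\tr(\rho P)-\tr(\sigma Q)|\le m$. Hence $g\le m+2\sqrt m\le3\sqrt m$.

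\emph{Step 2: reduction to small $m$.} If $m\ge\lambda_+/\Lambda^2$, then $(1+K)^2\le\frac32e^K$ and $\kappa\ge1$ give $m\ge\lambda_-^2e^{-\kappa K}/6$. Assume therefore that
\[
y:=m/\lambda_+<\Lambda^{-2}\le\tfrac18 .
\]
Then $m<\lambda_-$, so neither $P$ nor $Q$ equals $0$ or $\id$, and all $m_{ab}$ are positive. By symmetry we may suppose $\lambda_+=p_1$. Then $w=\tr(\rho P)$ lies in $[\lambda_+,1-\lambda_+]$, and
\[
m_{11}\ge w-m\ge(1-y)w,\qquad m_{00}\ge1-w-m\ge(1-y)(1-w).
\]
Put $h=(m_{00}^{-1}+m_{11}^{-1})^{1/2}$ and $h_0=(\lambda_+(1-\lambda_+))^{-1/2}\le\sqrt{2/\lambda_+}$. It follows that
\begin{equation}\label{eq:h}
m_{00}m_{11}\ge\lambda_+/4,\qquad h\le(1+y)h_0\le2/\sqrt{\lambda_+}.
\end{equation}

\emph{Step 3: exchanging the marginals of the two blocks.} For $a\in\{0,1\}$ consider the state $\Omega_a=\Pi_{aa}\hG\Pi_{aa}/m_{aa}$, with marginals $\alpha_a$ and $\beta_a$. The state $\alpha_1\otimes\beta_0$ is supported in the range of $\Pi_{10}$. Data processing for the measurement $\{\Pi_{10},\id-\Pi_{10}\}$ yields
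\[
\log m_{10}\ge-S(\alpha_1\otimes\beta_0\|\hG)\ge\tr\big(X(\alpha_1\otimes\beta_0)\big)-K-S(\alpha_1)-S(\beta_0).
\]
Add the same inequality with $0$ and $1$ exchanged. The operators $\alpha_1\otimes\beta_0+\alpha_0\otimes\beta_1$ and $\Omega_0+\Omega_1$ have the same partial traces, and $X$ is a tensor sum. With subadditivity we obtain
\begin{equation}\label{eq:swap}
\log(m_{10}m_{01})\ge\tr\big(X(\Omega_0+\Omega_1)\big)-2K-S(\Omega_0)-S(\Omega_1).
\end{equation}

\emph{Step 4: the energy of the blocks.} Let $G=\Pi_{00}/m_{00}+\Pi_{11}/m_{11}$, so that $\tr(\hG G)=2$ and $\tr(\hG G^2)=h^2$. A tensor sum satisfies $\Pi_{00}X\Pi_{11}=0=\Pi_{11}X\Pi_{00}$. Therefore
\begin{align}
\tr\big(X(\Omega_0+\Omega_1)\big)&=\tr\big(GX(\id-\Pi)\hG\big)\nonumber\\
&=\tr(G\hG\log\hG)+\re\tr(GC\hG)-\re\tr(GX\Pi\hG).\label{eq:three}
\end{align}
For the first term, apply Jensen's inequality for $x\log x$ to each vector of an eigenbasis of $\Omega_a$ in the range of $\Pi_{aa}$. This gives $\tr(\Pi_{aa}\hG\log\hG)\ge m_{aa}(S(\Omega_a)+\log m_{aa})$, so
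\[
\tr(G\hG\log\hG)\ge S(\Omega_0)+S(\Omega_1)+\log(m_{00}m_{11}).
\]
For the second term, $\|C-\frac K2\|_\infty\le\frac K2$ and the Cauchy--Schwarz inequality give
\[
\re\tr(GC\hG)=K+\re\tr\big(\hG^{1/2}G(C-\tfrac K2)\hG^{1/2}\big)\ge K-\tfrac12Kh\ge K-\tfrac12Kh_0-1,
\]
where we used \eqref{eq:h} and $\frac12Kh_0y\le\Lambda y\le1$. The third term is unchanged if a scalar is subtracted from $X$, because $G\Pi=0$. By Lemma \ref{lem:spec} and \eqref{eq:h},
\[
|\tr(GX\Pi\hG)|\le\tfrac12\osc(X)\,h\sqrt m\le\Lambda\sqrt y\le1 .
\]
Insert these three bounds into \eqref{eq:three} and then into \eqref{eq:swap}. Since $2\kappa=1+h_0/2$, we find
\[
m_{10}m_{01}\ge m_{00}m_{11}\,e^{-2\kappa K-2}.
\]
Thus $m\ge2\sqrt{m_{10}m_{01}}\ge\sqrt{\lambda_+}\,e^{-\kappa K-1}\ge\lambda_-^2e^{-\kappa K}/9$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:concave}]
We begin at the maximiser. Let $z=(A,B)\in\mathcal Z$ and $Z=A\oplus B$, and list the eigenvalues of $A$ and of $-B$ together as $x_1\le\dots\le x_N$. They sum to zero, so $\|z\|^2=\sum_kx_k^2\le N(x_N-x_1)^2/4$. Whenever $x_k<x_{k+1}$, the spectral projections $P^{k}$ of $A$ and $Q^{k}$ of $-B$ for $(-\infty,x_k]$ form a cut. In a product eigenbasis one sees that
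\[
|Z|=\sum_k(x_{k+1}-x_k)\big(P^{k}\otimes\id-\id\otimes Q^{k}\big)^2 ,
\]
a non-negative combination of commuting projections. Square this identity, discard the mixed terms and apply Lemma \ref{lem:cut}:
\[
\tr(\hG Z^2)\ge\frac{\chi^2}9\sum_k(x_{k+1}-x_k)^2\ge\frac{\chi^2(x_N-x_1)^2}{9N}\ge\frac{4\chi^2}{9N^2}\|z\|^2 .
\]
By Lemma \ref{lem:spec},
\begin{equation}\label{eq:opt}
\langle z,\hat Lz\rangle\ge\frac{4\chi^2}{9N^2\Lambda}\|z\|^2\qquad(z\in\mathcal Z).
\end{equation}

Now take a point with $\delta:=\|E_1\|_1+\|E_2\|_1\le\chi/4$, and put $s=\delta/\lambda_-\le\frac14$. The trace $\tau=\tr\Gamma=1-\tr E_1=1-\tr E_2$ satisfies $|\tau-1|\le\delta/2\le s/4\le\frac1{16}$. The state $\Gamma/\tau=\Gamma(U-\log\tau,V)$ is the optimal coupling for $C$ and its own marginals $(\rho-E_1)/\tau$ and $(\sigma-E_2)/\tau$, since the corresponding dual gradient vanishes. Mark the parameters of that problem by a prime, and let $u=5s/4\le\frac5{16}$. Lidskii's inequality gives
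\[
\lambda'_\pm\ge\frac{\lambda_\pm-\delta}{\tau}\ge(1-u)\lambda_\pm,\qquad g'\ge\frac{g-\delta}\tau .
\]
Consequently $\Lambda'\le\frac54\Lambda$ and $\kappa'\le\kappa/\sqrt{1-u}\le(1+u)\kappa$.

If $\chi=g$, then $\chi'\ge g'\ge\chi/2$. Otherwise $u\le\frac5{16}e^{-\kappa K/2}$, so that
\[
\frac{(\kappa'-\kappa)K}2\le\frac5{16}\cdot\frac{\kappa K}2e^{-\kappa K/2}\le\frac18
\]
and again $\chi'\ge\frac{11}{16}e^{-1/8}\chi\ge\chi/2$. As $L$ is homogeneous of degree one in $\Gamma$, inequality \eqref{eq:opt} for the primed problem yields
\[
\langle z,Lz\rangle\ge\tau\,\frac{4\chi'^2}{9N^2\Lambda'}\|z\|^2\ge\frac{\chi^2}{12N^2\Lambda}\|z\|^2 .\qedhere
\]
\end{proof}

\begin{proposition}[Marginal errors control the dual gap]\label{prop:PL}
At every point,
\[
\Delta\le\frac{6N^2(\Lambda+\Delta)}{\chi^2}\,\|\nabla D\|^2 .
\]
\end{proposition}

\begin{proof}
If $\|\nabla D\|^2>\chi^2/(16N)$, the claim follows from $16N\le6N^2$. Otherwise, follow the gradient flow $\dot x=\nabla D(x)$ from the given point $x(0)$. Along it,
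\[
\frac{\mathrm d}{\mathrm dt}\|\nabla D\|^2=-2\langle\nabla D,L\nabla D\rangle\le0 .
\]
So the flow exists for all $t\ge0$ and satisfies $\|E_1\|_1+\|E_2\|_1\le\sqrt N\|\nabla D\|\le\chi/4$ throughout. Since $\nabla D\in\mathcal Z$, Lemma \ref{lem:concave} gives $\|\nabla D(x(t))\|\le e^{-\gamma t}\|\nabla D(x(0))\|$ with $\gamma=\chi^2/(12N^2\Lambda)$. Hence $x(t)$ converges to a critical point, which is a maximiser, and
\[
\Delta(x(0))=\int_0^\infty\|\nabla D(x(t))\|^2\,\mathrm dt\le\frac{\|\nabla D(x(0))\|^2}{2\gamma}.\qedhere
\]
\end{proof}

\begin{lemma}[Bounds on the initial level set]\label{lem:level}
On $\{\Delta\le\Delta_0\}$ one has $\|\Gamma-\hG\|_1^2\le4T_0\Delta$ and $\tr\Gamma\le T_0$. At every point, the two diagonal blocks of $L$ satisfy $0\le L_{ii}\le\tr\Gamma$.
\end{lemma}

\begin{proof}
Let $\tau=\tr\Gamma$. Since $\hG$ has marginals $\rho$ and $\sigma$,
\[
\Delta=\tr\big(\hG(\log\hG-\log\Gamma)\big)+\tau-1=S(\hG\|\Gamma/\tau)+(\tau-1-\log\tau).
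\]
On the level set this gives $\tau\le T_0$, and hence $\tau-1-\log\tau\ge(\tau-1)^2/(2T_0)$. By Pinsker's inequality, $2T_0\Delta\ge\|\hG-\Gamma/\tau\|_1^2+(\tau-1)^2\ge\frac12\|\hG-\Gamma\|_1^2$. Finally, Lemma \ref{lem:mean} shows $\langle A,L_{11}A\rangle\le\tr(\Gamma(A^2\otimes\id))\le\tau\|A\|^2$, and likewise for $L_{22}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $y_n=(U_{n+1},V_n)$. We show by induction on $n$ that
\begin{equation}\label{eq:gain}
\Delta_{n+1}\le\Delta(y_n)\le\Delta_n,\qquad\Delta_n-\Delta_{n+1}\ge\frac\theta2\|\nabla D(y_n)\|^2 .
\end{equation}

For Algorithm \ref{alg:bga}, put $E=E_1(U_n,V_n)$ and $f(t)=D(U_n+tE,V_n)$. Suppose $E\ne0$. By concavity, $\{t\ge0:f(t)\ge f(0)\}$ is an interval of positive length. On it, Lemma \ref{lem:level} gives
\[
f(t)\ge f(0)+t(1-T_0t/2)\|E\|^2 ,
\]
so the interval contains $[0,2/T_0]$. Thus the first half-step increases $D$ by at least $\frac12\theta_1\|E\|^2$, which is also true if $E=0$. In the same way, the second increases $D$ by at least $\frac12\theta_2\|E_2(y_n)\|^2$. Moreover, $E_1(y_n)=(1-\theta_1\bar L_{11})E$, where $\bar L_{11}$ is the average of $L_{11}$ along the first half-step. Since $0\le\theta_1\bar L_{11}\le1$, we get $\|E_1(y_n)\|\le\|E\|$, and \eqref{eq:gain} follows.

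For Algorithm \ref{alg:sink}, monotonicity is clear and $E_1(y_n)=0$. Hence $\tr\Gamma(y_n)=1$, and $E=E_2(y_n)$ is a difference of two states, so $\|E\|_\infty\le1$. For $0\le t\le\frac12$ it follows that $\tr\Gamma(U_{n+1},V_n+tE)\le e^t\le2$, so $L_{22}\le2$ on this segment. Its endpoint improves $D(y_n)$ by at least $\frac14\|E\|^2$, and exact maximisation does no worse. This is \eqref{eq:gain} with $\theta=\frac12$.

By \eqref{eq:gain} and Proposition \ref{prop:PL}, $\Delta_n-\Delta_{n+1}\ge r\Delta(y_n)\ge r\Delta_{n+1}$. This proves the bound on $\Delta_n$. The bound on $\Gamma_n$ follows from Lemma \ref{lem:level}.
\end{proof}

\section{Examples and proof of Theorem \ref{thm:sharp}}

Let $\mu>0$ be the smallest eigenvalue of $\hat L$ on $\mathcal Z$. The following lemma, proved in Appendix \ref{app:lin}, turns a small $\mu$ into a slow run.

\begin{lemma}[Slow directions]\label{lem:slow}
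For the algorithms in Theorem \ref{thm:sharp}, let $a=\mu\Lambda/\lambda_-$ in the case of Algorithm \ref{alg:sink} and $a=\mu\max\{\theta_1,\theta_2\}$ in the case of Algorithm \ref{alg:bga}, where the steps \eqref{eq:steps} are evaluated at the maximiser. If $a\le\frac18$, then there are starting points arbitrarily close to $(\hat U,\hat V)$ with $R\le8a$.
\end{lemma}

Cuts also bound $\mu$ from above. Let $P$ and $Q$ both differ from $0$ and $\id$, and put $k=\rank P+\rank Q\in[2,N-2]$. Then $z=(P-\frac kN,\frac kN-Q)$ lies in $\mathcal Z$ and $\|z\|^2=k(N-k)/N\ge1$. By Lemma \ref{lem:spec},
\begin{equation}\label{eq:upper}
\mu\le m(P,Q).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $K=1/\varepsilon$ and $\Lambda=O(K)$, and the steps \eqref{eq:steps} depend continuously on the starting point. By Lemma \ref{lem:slow}, it suffices to show that $\mu$ is $O(e^{-\kappa K})$, $O(e^{-K})$ and $O(1/K)$, respectively, as $K\to\infty$.

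(a) Using eigenbases, identify $\rho=\sigma=\operatorname{diag}(p_1,\dots,p_{d_1})$, and write $\lambda=p_1$. Define a unit vector $\varphi$ and the Hamiltonian by
\[
\varphi_1=\frac1{\sqrt2},\quad\varphi_i=\sqrt{\frac{p_i}{2(1-\lambda)}}\ \ (i\ge2),\qquad|\Phi\rangle=\sum_i\varphi_i|ii\rangle,\qquad C=\id-|\Phi\rangle\langle\Phi| .
\]
The problem is invariant under the exchange of the two factors and under conjugation by $O\otimes\bar O$ for diagonal unitaries $O$. By uniqueness, so are $\hG$ and the tensor sum $\log\hG-K|\Phi\rangle\langle\Phi|$. Averaging over these symmetries shows that
\[
\log\hG=u\oplus u+K|\Phi\rangle\langle\Phi|,\qquad u=\operatorname{diag}(u_1,\dots,u_{d_1}).
\]
For $i\ne j$, the vector $|ij\rangle$ is an eigenvector with eigenvalue $u_i+u_j$. On the span of the $|ii\rangle$, the operator $\log\hG$ is the matrix $2u+K\varphi\varphi^{\mathsf T}$, whose off-diagonal entries are positive. By the Perron--Frobenius theorem, its largest eigenvalue $\ell\le0$ has a unit eigenvector $\psi$ with positive entries. The eigenvalue equation gives
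\begin{equation}\label{eq:u}
2u_i=\ell-K\langle\varphi,\psi\rangle\frac{\varphi_i}{\psi_i}\le-K\langle\varphi,\psi\rangle\frac{\varphi_i}{\psi_i}\le-K\varphi_i^2 .
\end{equation}
By interlacing, all other eigenvalues of $\log\hG$ are at most $2\max_iu_i\le-c_0K$, where $c_0=\min_i\varphi_i^2$. So $\hG$ differs by $O(e^{-c_0K})$ from the projection onto $\sum_i\psi_i|ii\rangle$, and the marginal constraint forces $\psi_i=\sqrt{p_i}+O(e^{-c_0K})$. For $j\ge2$, \eqref{eq:u} now yields
\[
u_1+u_j\le-\frac K4\big(\sqrt\lambda+\sqrt{1-\lambda}\big)\Big(\frac1{\sqrt\lambda}+\frac1{\sqrt{1-\lambda}}\Big)+o(1)=-\kappa K+o(1).
\]
With $P=Q=|1\rangle\langle1|$ in \eqref{eq:upper}, we obtain $\mu\le2\sum_{j\ge2}e^{u_1+u_j}=O(e^{-\kappa K})$.

(b) As $g=0$, there are projections $P$ and $Q$, commuting with $\rho$ and $\sigma$, such that $\tr(\rho P)=\tr(\sigma Q)=w\in(0,1)$. In the notation of the proof of Lemma \ref{lem:cut}, take $C=\Pi_{10}+\Pi_{01}$. Let $t\in(0,\min\{w,1-w\})$ solve $t^2=e^{-2K}(w-t)(1-w-t)$, and set $n_{10}=n_{01}=t$, $n_{11}=w-t$, $n_{00}=1-w-t$. The state
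\[
\Gamma=\sum_{a,b}n_{ab}\,\frac{P_a\rho}{\tr(P_a\rho)}\otimes\frac{Q_b\sigma}{\tr(Q_b\sigma)}
\]
has marginals $\rho$ and $\sigma$, and $\log\Gamma+KC$ is a tensor sum because $n_{10}n_{01}e^{2K}=n_{00}n_{11}$. Hence $\Gamma=\hG$, and \eqref{eq:upper} gives $\mu\le2t\le e^{-K}$.

(c) Let $\mathsf X,\mathsf Y,\mathsf Z$ be the Pauli matrices and $C=\frac12\mathsf X\otimes\mathsf Z$. For $v\ge0$, the operator $H=v\,\mathsf Z\otimes\id-KC$ satisfies $H^2=h^2$ with $h=\sqrt{v^2+K^2/4}$. Thus
\[
\frac{e^H}{\tr e^H}=\frac14\Big(\id+\frac{\tanh h}hH\Big).
\]
Choose $v$ with $v\tanh(h)/h=\frac12$. Then this state has marginals $\rho$ and $\sigma$, so it equals $\hG$. Since $\mathsf Y\otimes\id$ anticommutes with $H$, the direction $z=(\mathsf Y,0)\in\mathcal Z$ satisfies
\[
\langle z,\hat Lz\rangle=\int_0^1\frac{\cosh((1-2s)h)}{\cosh h}\,\mathrm ds=\frac{\tanh h}h\le\frac2K .
\]
As $\|z\|^2=2$, we get $\mu\le1/K$.
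\end{proof}

\appendix

\section{The Hessian and the second moment}

The following elementary comparison is of Falk--Bruch type \cite{FB}.

\begin{lemma}[Logarithmic and arithmetic mean]\label{lem:mean}
At every point, for $z=(A,B)$ and $Z=A\oplus B$,
\[
\langle z,Lz\rangle\le\tr(\Gamma Z^2)\le\big(1+\tfrac12\osc(\log\Gamma)\big)\langle z,Lz\rangle .
\]
\end{lemma}

\begin{proof}
In an eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$,
\[
\langle z,Lz\rangle=\sum_{i,j}|Z_{ij}|^2\int_0^1\gamma_i^{1-s}\gamma_j^s\,\mathrm ds,\qquad\tr(\Gamma Z^2)=\sum_{i,j}|Z_{ij}|^2\,\frac{\gamma_i+\gamma_j}2 .
\]
The second weight is $x\coth x$ times the first, where $x=\frac12|\log\gamma_i-\log\gamma_j|$, and $1\le x\coth x\le1+x$.
\end{proof}

\section{Eigenvalue estimates for the optimal potentials}

\begin{lemma}[Size of the potentials]\label{lem:pot}
Under the normalisation of Section \ref{sec:proof}, $\osc(\hat U-\log\rho)\le K/\sqrt{p_1}$ and $\osc(\hat V-\log\sigma)\le K/\sqrt{q_1}$.
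\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\hat U$. Let $W=\lambda_{\max}(\hat U-\log\rho)-(\hat U-\log\rho)\ge0$, and choose a unit vector $\xi$ with $W\xi=0$. For small $t\ge0$,
\[
\Phi_t(Y)=(\id-tW)^{1/2}\,Y\,(\id-tW)^{1/2}+t\tr(WY)\,|\xi\rangle\langle\xi|
\]
is a quantum channel. The state $\hG_t=(\Phi_t\otimes\id)(\hG)$ has marginals $\rho_t=\Phi_t(\rho)$ and $\sigma$. The derivatives of $\hG_t$ and $\rho_t$ at $t=0$ are the traceless operators
\begin{align*}
\dot\Gamma&=|\xi\rangle\langle\xi|\otimes\tr_1\big((W\otimes\id)\hG\big)-\tfrac12\big((W\otimes\id)\hG+\hG(W\otimes\id)\big),\\
\dot\rho&=\tr(W\rho)\,|\xi\rangle\langle\xi|-\tfrac12(W\rho+\rho W).
\end{align*}
By data processing, $I(t)=S(\hG_t\|\rho_t\otimes\sigma)=S(\hG_t)-S(\rho_t)-S(\sigma)$ satisfies $I(t)\le I(0)$. Since $\hG$ is positive definite we may differentiate. Using $\tr_1\dot\Gamma=0$ and $W\xi=0$, we get
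\[
0\ge I'(0)=\tr\big(\dot\rho\,(\hat U-\log\rho)\big)-\tr(\dot\Gamma C)=\tr(\rho W^2)+\tr\big(\dot\Gamma(K-C)\big).
\]
Both $K-C$ and the first summand of $\dot\Gamma$ are positive semi-definite. Therefore
\[
\tr(\rho W^2)\le\re\tr\big((W\otimes\id)\hG(K-C)\big)\le K\sqrt{\tr(\rho W^2)}
\]
by the Cauchy--Schwarz inequality. Hence $p_1\|W\|_\infty^2\le\tr(\rho W^2)\le K^2$, and $\|W\|_\infty=\osc(\hat U-\log\rho)$.
\end{proof}

\section{Linearisation of the algorithms}\label{app:lin}

\begin{proof}[Proof of Lemma \ref{lem:slow}]
Both algorithms commute with translations along $(\id,-\id)$. We work on the quotient $\mathcal Y$ by this direction, with inner product $(z,z')=\langle z,\hat Lz'\rangle$. Let $z_n\in\mathcal Y$ be the deviation of $(U_n,V_n)$ from the maximiser.

At the maximiser, the update of the $i$-th block has derivative $M_i=1-J_i\hat L$. Here $J_i$ vanishes on the other block. On the $i$-th block it equals $\theta_i$ for Algorithm \ref{alg:bga} and, by the implicit function theorem, $\hat L_{ii}^{-1}$ for Algorithm \ref{alg:sink}. Lemma \ref{lem:spec} gives $\lambda_-/\Lambda\le\hat L_{ii}\le1$. In both cases, therefore, $J_i\hat LJ_i\le J_i$ and $J_1+J_2\le a/\mu$. So $M_i$ is self-adjoint on $\mathcal Y$ with $0\le M_i\le1$. The eigenvalues of $M=M_2M_1$ are those of $M_1^{1/2}M_2M_1^{1/2}$. They are non-negative, and the largest one, $s$, is the squared operator norm of $M_2^{1/2}M_1^{1/2}$ on $\mathcal Y$.

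Take $z\in\mathcal Z$ with $\hat Lz=\mu z$ and $(z,z)=1$. The numbers $a_i=(z,(1-M_i)z)=\mu^2\langle z,J_iz\rangle$ satisfy $a_1+a_2\le a$. For $B_i=1-M_i^{1/2}$ we have $B_i^2\le B_i\le1-M_i$, whence
\[
\sqrt s\ge\big((1-B_2)z,(1-B_1)z\big)\ge1-a_1-a_2-\sqrt{a_1a_2}\ge1-\tfrac32a .
\]
Thus $s\ge1-3a$.

We finish with the usual invariant cone argument. Choose $s'\in[1-4a,s)$ larger than every eigenvalue of $M$ other than $s$. Write $z=z^++z^-$, where $z^+$ lies in the generalised eigenspace of $s$ and $z^-$ in the sum of the others. There are $\zeta>0$ and norms on these two subspaces with
\[
|Mz^+|\ge(s'+\zeta)|z^+|,\qquad|Mz^-|\le(s'-\zeta)|z^-| .
\]
Put $|z|=\max\{|z^+|,|z^-|\}$. By Theorem \ref{thm:rate}, a run that starts close enough to the maximiser stays in any prescribed neighbourhood of it. The steps \eqref{eq:steps} depend continuously on the starting point. Hence, for all sufficiently small $z_0$, we have $|z_{n+1}-Mz_n|\le\zeta|z_n|$ for every $n$. Whenever $|z_n^-|\le|z_n^+|$, this implies
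\[
|z_{n+1}^+|\ge s'|z_n^+|\ge|z_{n+1}^-| .
\]
Starting from a small $z_0=z_0^+\ne0$, we obtain $|z_n|\ge(s')^n|z_0|$ for all $n$. As the logarithm is Lipschitz continuous near $\hG$, the norm $\|\Gamma_n-\hG\|_1$ is at least a constant multiple of $|z_n|$. Therefore $R\le-\log(1-4a)\le8a$.
\end{proof}

\end{document}
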